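\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\newcommand{\I}{\mathcal{I}}
\newcommand{\II}{\mathfrak{I}}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{A Short Proof of the Disconnection-aware\\ Attack Detection Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sasahara, Ishizaki, Imura, and Sandberg constructed a distributed residual generator that needs no redesign when subsystems are removed from a well-posed linear time-invariant network.
Their main theorem assumes that every admissible remaining network is internally stable and has no undetectable attack, and that each observer gain stabilizes its local error dynamics.
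It concludes that every remaining generator is stable and that, from zero initial state, the residual is nonzero exactly when the attack is.
This paper gives a shorter proof under the same hypotheses.
Subtracting one state of the generator from the other exposes an attack-free copy of the network, and both conclusions can be read from the two local equations that are left.
No transfer matrix is computed, and no invertibility criterion or result of retrofit control is invoked.
The same equations give a self-contained proof of the accompanying rank condition for attack isolation.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} attack on one component of a networked control system can reach the others through their physical coupling.
The operator therefore has to notice the attack and then stop it from spreading.
The first task is commonly assigned to a residual generator, which compares measurements with the predictions of an observer~\cite{Ding,Pasqualetti}.
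The second can be accomplished by cutting the affected subsystem off.

These two measures can conflict.
When a subsystem is removed together with its part of a distributed observer, the feedback loops of the observer change.
Gains that work for the full network may then make the estimation error diverge, although the remaining plant is stable~\cite{Prelim}.

Sasahara, Ishizaki, Imura, and Sandberg~\cite{Source} resolved this conflict by adding an auxiliary state to each local observer.
Their main result~\cite[Theorem~1]{Source} concerns linear networks that stay well-posed, internally stable, and free of undetectable attacks under the admissible disconnections.
For such networks, locally stabilizing gains keep the generator stable and, from zero initial state, sensitive to every attack.
Their proof moves from state space to transfer matrices, solves the network equations, returns to state space for stability, and appeals to a left-invertibility criterion for detection.

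This paper proves the theorem directly from the differential equations.
The observer state and the auxiliary state receive the same correction term, so their difference receives none and simply simulates the network without attack.

\subsection*{Contribution}

First, we prove \cite[Theorem~1]{Source} at full strength, allowing dynamic interconnections, direct feedthrough, unstable individual subsystems, and any family of admissible disconnections.
The entire argument consists of the proofs of Lemma~\ref{lem:cascade} and Theorem~\ref{thm:detection}, and it relies on no cited result.
Second, we derive the isolation theorem \cite[Theorem~2]{Source} from the same lemma by linear algebra.
Third, we note that the substitution also displays every eigenvalue of the generator, including those hidden from its transfer matrix.
The generator and both theorems are due to~\cite{Source}; what is offered here is a simpler derivation.

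\subsection*{Related Work}

We know of two earlier analyses of this generator.
The proof in~\cite{Source} has four steps:
\begin{enumerate}
\item Find the six transfer blocks of each local generator \cite[Lemma~2]{Source}.
\item Eliminate the communication signals by inverting the return difference of the network, and match the outcome with a closed-form expression for the plant \cite[Lemma~3]{Source}.
\item Realize the inverse of the resulting local factor, and invert that realization to establish stability.
\item Translate detectability into left invertibility and back, by a criterion quoted from Hou and Patton~\cite{Hou}.
\end{enumerate}
We replace the first two steps by one subtraction and dispense with the fourth.
The one-line inversion in the third step is kept, but no realization has to be constructed, because the subtraction supplies it.
In particular, our Lemma~\ref{lem:cascade} is a state-space counterpart of \cite[Lemma~3]{Source}, proved from scratch.

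The other analysis is in the preliminary paper~\cite{Prelim}.
It obtains convergence of the attack-free estimation error by checking a Youla-parameter criterion for retrofit controllers, quoted from~\cite{Modularity} for stable subsystems.
It does not prove that every attack excites the residual.

The tools used below have precedents.
Subtracting an auxiliary state to reveal a cascade is the device behind the hierarchical state-space expansion of Ishizaki \emph{et al.}~\cite[proof of Theorem~2.1]{Retrofit}.
There the local loop drives the network, whereas here the network drives the local loops.
State-space expansion was applied to decentralized observers in~\cite{Koike}.
Reading an observer equation in both directions is the classical relation between an innovations model and its whitening filter~\cite{Kailath}, and the interpretation of an observer gain as a post-filter is standard in fault diagnosis~\cite{Ding}.
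For isolation, \cite{Source} invokes \cite[Theorem~13.3]{Ding}.
We instead carry out the usual null-space construction, for which see also~\cite{Frisk}.

\subsection*{Organization and Notation}

Section~\ref{sec:prob} recalls the setting of~\cite{Source}, Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conc} concludes.
The Appendix treats arbitrary initial states.

Signals are locally integrable functions on $[0,\infty)$, identified when equal almost everywhere.
We write $x_\I$ for the stack of $x_i$, $i\in\I$.
Except in the Appendix, all systems start from zero initial state.
A proper real rational matrix, stable or not, acts on signals through its zero-state response, and products of such matrices act by composition.
Those with no pole in the closed right half-plane form $\RH$.
Ranks, kernels, images, and inverses of rational matrices are taken over the field $\mathbb{R}(s)$.

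\section{Problem Formulation: Detection and Isolation under Disconnection}
\label{sec:prob}

\subsection{Networked System and Distributed Residual Generator}

The plant consists of the subsystems
\begin{equation}\label{eq:plant}
\Sigma_i:\left\{
\begin{aligned}
\dot x_i&=A_ix_i+B_ir_i+U_iv_i+X_ia_i\\
y_i&=C_ix_i+D_ir_i+V_iv_i+Y_ia_i\\
w_i&=E_ix_i+F_ir_i+W_iv_i+Z_ia_i
\end{aligned}\right.
\end{equation}
for $i=1,\ldots,N$.
Here $r_i$ is a known reference, $y_i$ is measured, and $a_i$ is the attack.
The interaction signals are coupled by $v=Lw$, where $L$ is a transfer matrix.

Let $\II$ be a given family of subsets of $\{1,\ldots,N\}$, each listing the subsystems that survive an admissible disconnection.
For $\I\in\II$, the network $\Sigma_\I$ is formed by \eqref{eq:plant} for $i\in\I$ and
\begin{equation}\label{eq:coupling}
v_\I=L_\I w_\I,
\end{equation}
where $L_\I$ retains the block rows and columns of $L$ indexed by $\I$.
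As in~\cite{Source}, each $\Sigma_\I$ is well-posed throughout.
Thus its equations have exactly one solution for each input, and that solution depends on the input through proper transfer matrices.
We mark the solution for $a_\I=0$ with a superscript $0$ and write its output as
\begin{equation}\label{eq:nominal}
y^0_\I=T_{y_\I r_\I}r_\I.
\end{equation}
No formula for $T_{y_\I r_\I}$ will be needed.

Given gains $H_i$, the residual generator $R_\I$ of~\cite{Source} maps $(y_\I,r_\I)$ to $\epsilon_\I$ according to
\begin{subequations}\label{eq:gen}
\begin{align}
\dot{\hat x}_i&=A_i\hat x_i+B_ir_i+U_i\hat v_i+H_i\epsilon_i,\label{eq:gen_x}\\
\dot{\hat\chi}_i&=A_i\hat\chi_i+H_i\epsilon_i,\label{eq:gen_chi}\\
\epsilon_i&=y_i-(C_i\hat x_i+D_ir_i+V_i\hat v_i),\label{eq:gen_eps}\\
\hat w_i&=E_i\hat x_i+F_ir_i+W_i\hat v_i-E_i\hat\chi_i,\label{eq:gen_w}\\
\hat v_\I&=L_\I\hat w_\I,\label{eq:gen_v}
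\end{align}
\end{subequations}
for $i\in\I$.
The signals called $\mu_i$ and $\nu_i$ in~\cite{Source} have been written out as $H_i\epsilon_i$ and $-E_i\hat\chi_i$.
The gains do not depend on $\I$, so reconfiguration only deletes the units outside $\I$.

\subsection{Premises}

The two assumptions of~\cite{Source} are as follows.

\begin{assum}\label{assum:stable}
Each $\Sigma_\I$ with $\I\in\II$ is internally stable.
In particular, $T_{y_\I r_\I}\in\RH$.
\end{assum}

\begin{defin}[Undetectable Attack]
A nonzero attack $a_\I$ on $\Sigma_\I$ is \emph{undetectable} if it results in $y_\I=y^0_\I$.
\end{defin}

\begin{assum}\label{assum:detect}
No $\Sigma_\I$ with $\I\in\II$ admits an undetectable attack.
\end{assum}

The attacker may generate $a_\I$ by feedback.
This needs no separate treatment, since the arguments apply to whichever signal results.

\subsection{Detection and Isolation Requirements}

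Detection requires, for each $\I\in\II$, that $R_\I\in\RH$ and that, when $R_\I$ monitors $\Sigma_\I$,
\begin{equation}\label{eq:detect}
\epsilon_\I\neq0\iff a_\I\neq0.
\end{equation}
Isolation of the $i$th subsystem requires a single filter $S_i\in\RH$ such that, for each $\I\in\II$ containing $i$ and every $a_\I$,
\begin{equation}\label{eq:isolate}
S_i\epsilon_i\neq0\iff a_i\neq0.
\end{equation}

\section{Proposed Proofs of Detection and Isolation}
\label{sec:proof}

\subsection{Cascade Structure of Residual Generator}

The term $H_i\epsilon_i$ is common to \eqref{eq:gen_x} and \eqref{eq:gen_chi}, and \eqref{eq:gen_w} involves the two states only through their difference.
This suggests using the difference as a coordinate.

\begin{lem}\label{lem:cascade}
Let $\I\in\II$, feed $R_\I$ with arbitrary signals $(y_\I,r_\I)$, and put $d_\I:=y_\I-T_{y_\I r_\I}r_\I$.
Then, for each $i\in\I$,
\begin{equation}\label{eq:backward}
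\dot{\hat\chi}_i=A_i\hat\chi_i+H_i\epsilon_i,\qquad
d_i=\epsilon_i+C_i\hat\chi_i,
\end{equation}
or equivalently,
\begin{equation}\label{eq:forward}
\dot{\hat\chi}_i=(A_i-H_iC_i)\hat\chi_i+H_id_i,\quad
\epsilon_i=d_i-C_i\hat\chi_i.
\end{equation}
\end{lem}
\begin{IEEEproof}
Set $z_i:=\hat x_i-\hat\chi_i$.
Subtracting \eqref{eq:gen_chi} from \eqref{eq:gen_x}, and rewriting \eqref{eq:gen_w}, we get
\begin{equation}\label{eq:copy}
\begin{aligned}
\dot z_i&=A_iz_i+B_ir_i+U_i\hat v_i,\\
\hat w_i&=E_iz_i+F_ir_i+W_i\hat v_i,\qquad \hat v_\I=L_\I\hat w_\I.
\end{aligned}
\end{equation}
These are the equations of $\Sigma_\I$ with $a_\I=0$.
Their solution is unique, so $C_iz_i+D_ir_i+V_i\hat v_i=y_i^0$.
Hence \eqref{eq:gen_eps} reads $\epsilon_i=d_i-C_i\hat\chi_i$.
Together with \eqref{eq:gen_chi} this is \eqref{eq:backward}, and substituting it into \eqref{eq:gen_chi} gives \eqref{eq:forward}.
\end{IEEEproof}

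The steps are reversible, so $R_\I$ is the cascade of the well-posed system \eqref{eq:copy} and the local filters \eqref{eq:forward}.
In particular, $R_\I$ is itself well-posed.

\subsection{Attack Detection}

System \eqref{eq:forward} produces $\epsilon_i$ from $d_i$, and system \eqref{eq:backward} recovers $d_i$ from $\epsilon_i$.
This is all that the main theorem needs.

\begin{theorem}[{\cite[Theorem~1]{Source}}]\label{thm:detection}
Suppose that Assumptions~\ref{assum:stable} and~\ref{assum:detect} are satisfied and that every $A_i-H_iC_i$ is Hurwitz.
Then, for each $\I\in\II$, the generator \eqref{eq:gen} belongs to $\RH$ and has property \eqref{eq:detect}.
\end{theorem}
\begin{IEEEproof}
The map $(y_\I,r_\I)\mapsto d_\I$ is stable by Assumption~\ref{assum:stable}, and $d_\I\mapsto\epsilon_\I$ is stable by \eqref{eq:forward}.
Hence $R_\I\in\RH$.

A linear system with zero initial state and zero input has zero output.
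Applying this to \eqref{eq:backward} and to \eqref{eq:forward} shows that $\epsilon_\I=0$ if and only if $d_\I=0$, that is, $y_\I=y^0_\I$.
By Assumption~\ref{assum:detect}, this happens if and only if $a_\I=0$.
\end{IEEEproof}

\emph{Remark:}
The matrices $A_i$ need not be Hurwitz, because \eqref{eq:backward} is used only with zero input and zero initial state.

\subsection{Attack Isolation}

Fix $i$, and introduce the local transfer matrices
\begin{align*}
G_a&:=C_i(sI-A_i)^{-1}X_i+Y_i,\\
G_v&:=C_i(sI-A_i)^{-1}U_i+V_i.
\end{align*}
Let $M_i$ be the transfer matrix of \eqref{eq:forward}.
It is invertible, with inverse realized by \eqref{eq:backward}.
None of these three matrices depends on $\I$.
For $\I\in\II$ containing $i$, let $a_{-i}$ stack the attacks indexed by $\I\setminus\{i\}$.
Lemma~\ref{lem:cascade} and linearity give
\begin{equation}\label{eq:local}
\begin{aligned}
\epsilon_i&=M_i\bigl(G_aa_i+G_v(v_i-v_i^0)\bigr),\\
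v_i-v_i^0&=T_{v_ia_i}a_i+T_{v_ia_{-i}}a_{-i},
\end{aligned}
\end{equation}
where $T_{v_ia_i}$ and $T_{v_ia_{-i}}$ are the transfer matrices of $\Sigma_\I$ from $a_i$ and $a_{-i}$ to $v_i$.
Following~\cite{Source}, we look for a filter that removes the interaction term.

\begin{theorem}[{\cite[Theorem~2]{Source}}]\label{thm:isolation}
Under the hypotheses of Theorem~\ref{thm:detection}, the condition
\begin{equation}\label{eq:rank}
\rank\,[G_a\ \ G_v]=\dim(a_i)+\rank G_v
\end{equation}
implies that a single $S_i\in\RH$ achieves \eqref{eq:isolate} for all $\I\in\II$ containing $i$.
Conversely, \eqref{eq:rank} holds if some filter achieves \eqref{eq:isolate} for one such $\I$ whose $T_{v_ia_{-i}}$ is right invertible.
\end{theorem}
\begin{IEEEproof}
Condition \eqref{eq:rank} says that the columns of $G_a$ are linearly independent modulo $\im G_v$.
Equivalently, for rational vectors $\alpha$,
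\begin{equation}\label{eq:independent}
G_a\alpha\in\im G_v\ \Longrightarrow\ \alpha=0.
\end{equation}

Assume \eqref{eq:independent}.
Take a rational matrix with kernel $\im(M_iG_v)$, for example a projection along this subspace.
Multiply it by $p(s)/(s+1)^k$, where $p$ is a common denominator of its entries and $k$ is large.
The result $S_i$ lies in $\RH$, has the same kernel, and does not depend on $\I$.
By \eqref{eq:local},
\[
S_i\epsilon_i=Ka_i,\qquad K:=S_iM_iG_a,
\]
so $a_i=0$ implies $S_i\epsilon_i=0$.
Since $M_i$ is invertible, \eqref{eq:independent} gives $\ker K=\{0\}$, and $K$ has a rational left inverse.
Dividing that inverse by a large power $s^m$ yields a proper $J$ with $JK=s^{-m}I$.
Thus $Ka_i=0$ forces the $m$-fold integral of $a_i$ to vanish, whence $a_i=0$.
This proves \eqref{eq:isolate}.

For the converse, suppose that \eqref{eq:independent} fails, so that $G_a\alpha+G_v\beta=0$ for rational vectors $\alpha\neq0$ and $\beta$.
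Right invertibility provides a rational $\gamma$ with
\[
T_{v_ia_i}\alpha+T_{v_ia_{-i}}\gamma=\beta.
\]
Divide $\alpha$, $\beta$, and $\gamma$ by a common power of $s$ to make them strictly proper.
Let $a_i$ and $a_{-i}$ be the inverse Laplace transforms of $\alpha$ and $\gamma$.
Then $a_i\neq0$, while $\epsilon_i=0$ by \eqref{eq:local}.
No filter can therefore achieve \eqref{eq:isolate}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

In the coordinates $(\hat x_i-\hat\chi_i,\hat\chi_i)$, the residual generator of~\cite{Source} is an attack-free simulation of the network followed by local filters.
A disconnection changes the simulation exactly as it changes the plant, and it leaves the surviving filters untouched.
With locally stabilizing gains, these filters are stable, and from zero initial state they never map a nonzero signal to zero.
The generator therefore inherits stability and attack detectability from each remaining network, which is the content of the main theorem.

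\appendices
\section{Behavior from Arbitrary Initial States}

A disconnection during operation generally leaves both the plant and the generator in nonzero states.
The substitution of Lemma~\ref{lem:cascade} also settles stability in this situation, and it recovers the convergence property studied in~\cite{Prelim}.
Fix $\I\in\II$, use the same state-space realization of $L_\I$ in \eqref{eq:coupling} and \eqref{eq:gen_v}, and let $\mathcal{A}_\I$ be the resulting state matrix of $\Sigma_\I$.

\begin{prop}\label{prop:internal}
The state matrix of \eqref{eq:gen} has characteristic polynomial
\[
\det(sI-\mathcal{A}_\I)\prod_{i\in\I}\det(sI-A_i+H_iC_i).
\]
Thus the generator is internally stable if and only if $\mathcal{A}_\I$ and all $A_i-H_iC_i$, $i\in\I$, are Hurwitz.
In that case, if $a_\I=0$, then $\epsilon_\I$ and $\hat x_\I-x_\I$ decay exponentially for every reference and all initial states.
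\end{prop}
\begin{IEEEproof}
Redefine $d_i:=y_i-(C_iz_i+D_ir_i+V_i\hat v_i)$.
For any initial state, the invertible substitution $z_i=\hat x_i-\hat\chi_i$ turns \eqref{eq:gen} into \eqref{eq:copy} and \eqref{eq:forward}.
System \eqref{eq:copy} has state matrix $\mathcal{A}_\I$ and does not involve $\hat\chi_\I$.
The transformed state matrix is therefore block triangular, with diagonal blocks $\mathcal{A}_\I$ and $A_i-H_iC_i$.

If $a_\I=0$, the plant and \eqref{eq:copy} are the same system with the same input.
The difference $e$ of their states, including those of $L_\I$, obeys $\dot e=\mathcal{A}_\I e$, and both $x_\I-z_\I$ and $d_\I$ are linear functions of $e$.
When all the diagonal blocks are Hurwitz, these signals decay exponentially.
By \eqref{eq:forward}, so do $\hat\chi_\I$ and $\epsilon_\I$, and hence so does $\hat x_\I-x_\I=(z_\I-x_\I)+\hat\chi_\I$.
\end{IEEEproof}

\end{document}
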